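# Three axioms suffice for elementary formal systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Arikawa, Shinohara and Yamamoto proved that variable-bounded elementary formal systems define all recursively enumerable languages over an alphabet with at least two letters. We show that three axioms and two unary predicate symbols suffice, over every alphabet and without auxiliary letters. Two of the three axioms are independent of the language. The numbers of axioms and of predicate symbols are optimal, even among systems that are not variable-bounded. The only recursive axiom has one atom in its body if there are at least two letters, and three atoms if there is one letter. For alphabets with at least two letters we also find where inductive inference breaks down: languages defined by two variable-bounded axioms are not identifiable in the limit from complete data.

## 1. Introduction

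The elementary formal systems (EFS's) of Smullyan [15] are logic programs over words. Arikawa, Shinohara and Yamamoto [2] made them a common framework for language learning. They use variable-bounded EFS's, in which a derivation from a ground goal stays ground. Their Theorem 4.1 shows that this restriction loses nothing: over an alphabet with at least two letters, these systems define exactly the recursively enumerable (r.e.) languages. They remark that counter machines could be used for one letter.

Later work showed that the number of axioms is a central parameter for learning. Shinohara [14] proved that length-bounded EFS's with any fixed number of axioms are inferable from positive data. Miyano, Shinohara and Shinohara [12] studied polynomial-time learning under the same bound. For variable-bounded EFS's, simulating a universal machine shows that some constant number of axioms defines all r.e. languages. We know of no earlier determination of the least such number.

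In this paper we prove that it is three. Over any alphabet, every r.e. language is defined by a variable-bounded EFS

$$
q(x)\leftarrow p(\sigma),\qquad p(\pi)\leftarrow p(\tau_1),\ldots,p(\tau_k),\qquad p(\omega)\leftarrow, \tag{1}
$$

where $\omega$ is ground and only $\sigma$ depends on the language. Here $k=1$ for two or more letters, and $k=3$ for one letter.

The closest earlier result is due to Devienne, Lebègue, Routier and Würtz [4]; see also [6]. They showed that one fact, one binary Horn clause and one goal are computationally complete. Their programs work on first-order terms and need not be variable-bounded. In (1) the only operation is concatenation, each body variable occurs in the head, and the language is defined without any encoding. Over one letter, an atom of (1) holds a single number, and the recursive axiom is a single linear relation without case distinctions.

Several of our tools are known. The queue systems are a variant of Post's normal systems [13]. Pairing and finite choice are familiar from word equations [9]. Jeż and Okhotin stored several sets of numbers in the residue classes of one set [7], and represented r.e. sets by systems of equations over sets of numbers [8]. Indicator variables were used to merge transitions into one linear-constraint loop in [3]. Termination of such loops over the integers has recently been proved undecidable [16, 17]. Those loops act on vectors, and so correspond to predicates of higher arity.

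Section 2 fixes the notation. In Section 3 we simulate a machine by one recursive clause. In Section 4 we prove the normal form (1) and the lower bounds. Section 5 treats refinement operators and identification in the limit.

## 2. Preliminaries

Let $\Sigma$ be a finite nonempty alphabet, and let $\mathbb N=\{0,1,\ldots\}$. A *term* is a nonempty word of letters and variables. It is *ground* if it has no variables. Substitutions replace variables by terms, so they never erase. An *atom* is an expression $p(\tau_1,\ldots,\tau_d)$, where $p$ is a predicate symbol of arity $d$ and the $\tau_i$ are terms.

**Definition.** An *EFS* over $\Sigma$ is a finite set of clauses $A\leftarrow B_1,\ldots,B_k$ ($k\ge0$), called its *axioms*. A clause with $k=0$ is a *fact*. A clause is *variable-bounded* if every variable of its body occurs in its head. An EFS is variable-bounded if all its axioms are.

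The provable ground atoms form the least set closed under the ground instances of the axioms [2, Theorem 3.1]. For a unary predicate symbol $q$, put

$$L(S,q)=\{w\in\Sigma^+\mid q(w)\text{ is provable in }S\}.$$

This language is always r.e. We fix a standard enumeration $W_0,W_1,\ldots$ of the r.e. subsets of $\Sigma^+$.

We use the classical simulation of Turing machines by rewriting in the following form.

**Lemma 2.1.** *Let $V_0,V_1,\ldots\subseteq\Theta^+$ be uniformly r.e. There are a finite alphabet $\Delta\supseteq\Theta$, finitely many productions $\alpha\to\beta$ over $\Delta$ with $1\le|\alpha|,|\beta|\le2$, and a computable sequence of words $\gamma_e\in\Delta^+$, such that $V_e$ is the set of words over $\Theta$ derivable from $\gamma_e$.*

To obtain this form, take a nondeterministic one-tape machine which, on input $e$, prints an arbitrary member of $V_e$. Record the state and the ends of the tape as marks on letters. A move then changes at most two adjacent letters. Further productions add or delete an end cell, and remove the marks after halting.

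## 3. One recursive clause as a machine

### 3.1. Queue systems

**Definition.** A *queue system* of width $m$ over $\Theta$ has finitely many states and finitely many rules $(s,u)\to(s',v)$, where $s,s'$ are states, $u\in\Theta^m$, $v\in\Theta^+$ and $|v|\le2m$. Such a rule takes a configuration $(s,uw)$ to $(s',wv)$.

Thus every step removes the same number of letters and appends at least one. Both properties are needed in Section 3.3.

**Lemma 3.1.** *Let $\Theta$ contain the letters $0$ and $1$, and let $V_0,V_1,\ldots\subseteq\Theta^+$ be uniformly r.e. There are a queue system of some width $m$, states $s_0,s_f$ with no rule leaving $s_f$, and a computable sequence of words $w_e$, such that:*

1. *$(s_f,z)$ is reachable from $(s_0,w_e)$ if and only if $z\in0V_e$;*
2. *if $(s,w)$ is reachable from $(s_0,w_e)$ and $s\ne s_f$, then $|w|>m$.*

**Proof.** Take the productions of Lemma 2.1 and a new letter $\#$. For a sufficiently large even $m$, code the letters of $\Delta\cup\{\#\}$ by distinct words in $\{0,1\}^m$. Write $\overline\gamma$ for the code of a word $\gamma$, and put $w_e=\overline{\gamma_e\#}$. The rules are as follows.

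- For each $A\in\Delta\cup\{\#\}$, take $(s_0,\overline A)\to(s_0,\overline A)$.
- For each production $A\to\beta$, take $(s_0,\overline A)\to(s_0,\overline\beta)$.
- For each production $AB\to\beta$, split $\overline\beta=v_1v_2$ into halves. With a new state $t$, take $(s_0,\overline A)\to(t,v_1)$ and $(t,\overline B)\to(s_0,v_2)$.
- With new states $o_c$ for $c\in\Theta$, take $(s_0,\overline\#)\to(o_0,\overline\#)$. For all $c,c'\in\Theta$, take $(o_c,\overline{c'})\to(o_{c'},c)$ and $(o_c,\overline\#)\to(s_f,c)$.

The first three groups rotate the queue and apply productions. Hence the words reachable in state $s_0$ are exactly the words $\overline{\gamma'\#\gamma}$ such that $\gamma\gamma'$ is derivable from $\gamma_e$.

The last group enters $o_0$ with a queue $\overline{\gamma\#}$, where $\gamma$ is any derivable word. It gets stuck unless $\gamma\in\Theta^+$, and in that case it ends in $(s_f,0\gamma)$. This proves the first claim. Until $s_f$ is reached, the queue contains $\overline\#$ and at least one more letter, which proves the second. □

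We also apply the lemma to a single language $U$, by taking every $V_e=U$.

### 3.2. Two or more letters

Assume $0,1\in\Sigma$. For terms, define

$$[\tau]=\tau,\qquad [\tau_1,\ldots,\tau_d]=\tau_1\,0\,\tau'\,\tau_1\,1\,\tau',\quad\text{where }\tau'=[\tau_2,\ldots,\tau_d].$$

This operation commutes with substitutions. For fixed $d$ it is injective on ground tuples. Indeed, the two halves of $w0w'w1w'$ differ only at position $|w|+1$, so this word determines $w$ and $w'$.

The next lemma merges finitely many instances of a clause into one clause with a unary predicate.

**Lemma 3.2.** *Let $C$ be a clause $r(\pi_1,\ldots,\pi_d)\leftarrow r(\tau_1,\ldots,\tau_d)$. Let $\theta_1,\ldots,\theta_n$ assign ground terms to the same variables $u_1,\ldots,u_t$. Suppose that every other variable of the body occurs in the head. Then there are ground terms $Y_1,Y_2$ and a variable-bounded clause $C'=(p(\pi)\leftarrow p(\tau))$ with the following property. Put*

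$$E(w_1,\ldots,w_d)=[w_1,\ldots,w_d,Y_1,Y_2].$$

*For a ground tuple $\mathbf w$, the clause $p(z)\leftarrow p(E(\mathbf w))$ is a ground instance of $C'$ if and only if $z=E(\mathbf w')$ for a ground instance $r(\mathbf w')\leftarrow r(\mathbf w)$ of some $C\theta_i$.*

**Proof.** Choose $l\ge\max_{i,j}|u_j\theta_i|$. Put $M(y)=10^ly1$ and $M_i=M(0^i)$, and let

$$Y_1=0^{n+1},\qquad Y_2=1\,\prod_{i=1}^n\bigl(M_i\,(u_1\theta_i)\,M_i\cdots(u_t\theta_i)\,M_i\bigr)\,1.$$

With new variables $y,y',z_1,z_2$, let

$$T_1=yy',\qquad T_2=z_1\,M(y)\,u_1\,M(y)\cdots u_t\,M(y)\,z_2.$$

Consider the equations $T_1=Y_1$ and $T_2=Y_2$. The first forces $y=0^i$ with $1\le i\le n$. In $Y_2$, the maximal runs of more than $l$ zeros are exactly those inside the displayed markers. So $M_i$ has exactly $t+1$ occurrences in $Y_2$. The $t+1$ copies of $M(y)$ in $T_2$ must match them in order, and therefore $u_j=u_j\theta_i$ for every $j$. Conversely, each $i$ gives a solution in nonempty words.

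Now take for $C'$ the clause

$$p([\pi_1,\ldots,\pi_d,T_1,T_2])\leftarrow p([\tau_1,\ldots,\tau_d,T_1,T_2]).$$

It is variable-bounded, since the $u_j$ occur in $T_2$. The stated property follows from the injectivity of the brackets. □

### 3.3. One letter

Over $\Sigma=\{a\}$ a term is just an affine function of the lengths of its variables, and the pairing above is not available. We store the queue in binary. For $w=b_0\cdots b_{j-1}\in\{0,1\}^*$, put

$$\nu(w)=2^j+\sum_{i<j}b_i2^i.$$

Then $\nu$ is a bijection from $\{0,1\}^*$ onto the positive integers, and

$$2^{|w|}\le\nu(w)<2^{|w|+1},\qquad \nu(ww')=\nu(w)+2^{|w|}(\nu(w')-1). \tag{2}$$

**Lemma 3.3.** *Let $U\subseteq\{0,1\}^+$ be r.e. There are positive integers $\mu,\delta$ and a variable-bounded EFS over $\{a\}$, consisting of a ground fact $p(\omega)\leftarrow$ and a clause $p(\pi)\leftarrow p(\tau_1),p(\tau_2),p(\tau_3)$, such that for all $z\in\{0,1\}^*$,*

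$$p(a^{\mu\nu(z)+\delta})\text{ is provable}\iff z\in0U.$$

**Proof.** Take the queue system of Lemma 3.1 for $U$, with $\Theta=\{0,1\}$. "Reachable" will mean reachable from $(s_0,w_0)$. Put

$$Q=2^m,\qquad G=2Q-1,\qquad K=4Q,$$

and choose $T$ with $2^T>K^2$. For $r\in\mathbb N$, let

$$R_r=\{(h,x,y)\in\mathbb N^3\mid Qh+r=x+Gy,\ \ x\le Ky,\ \ y\le Kx\}.$$

*Step 1: simulation by the relations $R_r$.* For residues $i$ modulo $T$, integers $1\le c<2Q^2$ and states $s\ne s_f$, define

$$
\begin{aligned}
H_{c,i}&=\{c2^j\mid j\in\mathbb N,\ j\equiv i \pmod T\},\\
X_{s,i}&=\{G\nu(w)\mid (s,w)\text{ is reachable},\ |w|\equiv i \pmod T\},\\
X_f&=\{G\nu(w)\mid (s_f,w)\text{ is reachable}\}.
\end{aligned}
$$

We read $X_{s_f,i}$ as $X_f$. An *inference* $(A,B,C,r)$ says that if $x\in B$, $y\in C$ and $(h,x,y)\in R_r$, then $h\in A$.

We claim that the sets above are the least sets satisfying the *initial conditions*

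$$c\in H_{c,0}\quad(1\le c<2Q^2),\qquad G\nu(w_0)\in X_{s_0,|w_0|},$$

and the inferences

$$(H_{c,i+1},\ H_{c,i},\ H_{c,i},\ 0), \tag{3}$$

$$(X_{s',\,i-m+|v|},\ X_{s,i},\ H_{\nu(v)-1,\,i},\ G(\nu(u)-Q)), \tag{4}$$

for all $c$, all $i$ and all rules $(s,u)\to(s',v)$.

In (3), the ratio $x/y$ is an integral power of $2^T$ lying in $[1/K,K]$. So $x=y$, and the equation gives $h=2x$. Thus (3) performs exactly the doubling of an element.

In (4), let $x=G\nu(w)$, $j=|w|$ and $c=\nu(v)-1$. Since $1\le|v|\le2m$, we have $1\le c<2Q^2$. By (2), the number $y_0=c2^j$ satisfies

$$x/y_0<2G<K,\qquad y_0/x<2Q^2/G<K.$$

Any $y\in H_{c,i}$ satisfying the two inequalities of $R_r$ is therefore within a factor $K^2$ of $y_0$. Hence $y=y_0$ is the only choice. By (2), the equation becomes

$$Qh=G\bigl(\nu(wv)-\nu(u)+Q\bigr).$$

The number $G$ is odd, and $|w|>m$. So there is an integer solution exactly when the first $m$ letters of $w$ form $u$. If $w=uw'$, the solution is $h=G\nu(w'v)$, again by (2). Thus (4) performs exactly one step of the queue system. The claim follows by induction.

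*Step 2: common periods.* There are finite sets $F_r\subseteq R_r$, and one finite set $Z\subseteq R_0\setminus\{0\}$ independent of $r$, such that

$$R_r=F_r+\Bigl\{\sum_{\zeta\in Z}g_\zeta\,\zeta\ \Bigm|\ g_\zeta\in\mathbb N\Bigr\}. \tag{5}$$

To see this, add slack variables to the two inequalities. Every solution in $\mathbb N^5$ is a minimal solution plus a sum of minimal nonzero solutions of the homogeneous system. Both sets of minimal solutions are finite by Dickson's lemma. By the definition of $R_0$, all three coordinates of each $\zeta=(h_\zeta,x_\zeta,y_\zeta)\in Z$ are positive.

*Step 3: one set and one inference.* Number the sets of Step 1 by $1,\ldots,N-1$, and identify their names with these numbers. Add the set $\{1\}$ as number $0$. Form a finite list of *cases*

$$\kappa=(A_\kappa,B_\kappa,C_\kappa,h_\kappa,x_\kappa,y_\kappa)$$

as follows. Each inference $(A,B,C,r)$ and each $(h,x,y)\in F_r$ give the case $(A,B,C,h,x,y)$. Each initial condition $h\in A$ gives the case $(A,0,0,h,1,1)$.

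With variables $f_\kappa,g_\zeta$ ranging over $\mathbb N$, put

$$
\begin{aligned}
\ell_0&=\sum_\kappa(Nh_\kappa+A_\kappa)f_\kappa+N\sum_\zeta h_\zeta g_\zeta,\\
\ell_1&=\sum_\kappa(Nx_\kappa+B_\kappa)f_\kappa+N\sum_\zeta x_\zeta g_\zeta,\\
\ell_2&=\sum_\kappa(Ny_\kappa+C_\kappa)f_\kappa+N\sum_\zeta y_\zeta g_\zeta,\\
\ell_3&=N\sum_\kappa f_\kappa .
\end{aligned}
$$

Let $P$ be the least set which contains $N$, and which contains $\ell_0$ whenever it contains $\ell_1,\ell_2,\ell_3$. We show that $P$ equals

$$P'=\{Nn+A\mid 0\le A<N,\ n\text{ belongs to set number }A\}.$$

The only multiple of $N$ in $P'$ is $N$ itself. Suppose that $\ell_1,\ell_2,\ell_3\in P'$. Then $\ell_3=N$, so one $f_\kappa$ is $1$ and the others are $0$. If $\kappa$ comes from an inference, then (5) and Step 1 give $\ell_0\in P'$. If $\kappa$ comes from an initial condition, then $\ell_1$ is a multiple of $N$ and hence equals $N$. All $g_\zeta$ then vanish, and again $\ell_0\in P'$. Thus $P\subseteq P'$.

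Conversely, each initial condition is realized by its case with all $g_\zeta=0$. By (5), each application of an inference is realized by one of its cases with suitable $g_\zeta$. Hence $P'\subseteq P$ by Step 1.

*Step 4: terms.* Rename the variables $f_\kappa,g_\zeta$ as $\xi_1,\ldots,\xi_t$. Choose $D$ larger than the sum of the coefficients of each $\ell_i$. To a form $\ell=\sum_j\lambda_j\xi_j$ associate the term

$$\widehat\ell=a^{D-\sum_j\lambda_j}\,x_1^{\lambda_1}\cdots x_t^{\lambda_t}.$$

The ground substitutions are exactly those of the form $x_j:=a^{\xi_j+1}$ with $\xi_j\in\mathbb N$, and they take $\widehat\ell$ to $a^{D+\ell(\xi)}$. Therefore the axioms

$$p(a^{D+N})\leftarrow,\qquad p(\widehat{\ell_0})\leftarrow p(\widehat{\ell_1}),\,p(\widehat{\ell_2}),\,p(\widehat{\ell_3})$$

prove exactly the ground atoms $p(a^{D+n})$ with $n\in P$. The second axiom is variable-bounded, because every coefficient of $\ell_0$ is positive.

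Finally, take $\mu=NG$, and let $\delta$ be $D$ plus the number assigned to $X_f$. The assertion follows from Lemma 3.1(1). □

## 4. The power of three axioms

### 4.1. The normal form

We can now prove the main theorem.

**Theorem 4.1.** *Let $\Sigma$ be any alphabet. Put $k=1$ if $|\Sigma|\ge2$, and $k=3$ if $|\Sigma|=1$. There are a ground fact $p(\omega)\leftarrow$ and a variable-bounded clause*

$$p(\pi)\leftarrow p(\tau_1),\ldots,p(\tau_k)$$

*over $\Sigma$ with the following property. A language $L\subseteq\Sigma^+$ is r.e. if and only if $L=L(S,q)$, where $S$ consists of these two axioms and one variable-bounded axiom $q(x)\leftarrow p(\sigma)$. The term $\sigma$ is computable from an index of $L$.*

*If $|\Sigma|\ge2$, one may instead fix the two clauses with nonempty bodies and let only $\omega$ depend on $L$.*

**Proof.** Every EFS language is r.e., so it remains to define each $W_e$.

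Suppose first that $0,1\in\Sigma$. Apply Lemma 3.1 with $\Theta=\Sigma$ to

$$U=\{1^e0w\mid e\in\mathbb N,\ w\in W_e\},$$

and name the states by distinct words in $\Sigma^+$. Each queue rule gives an instance of

$$r(s',xv)\leftarrow r(s,ux)$$

by assigning ground terms to the variables $s,u,s',v$. By Lemma 3.1(2), the requirement that $x$ be nonempty excludes no step from a reachable configuration.

Let $C'$ and $E$ be given by Lemma 3.2. The clause $C'$ and the fact $p(E(s_0,w_0))\leftarrow$ prove exactly the ground atoms $p(E(s,w))$ with $(s,w)$ reachable. Hence

$$\sigma=E(s_f,\,01^e0x)$$

defines $W_e$. For the last assertion of the theorem, apply Lemma 3.1 to $V_e=W_e$ instead, and take $\sigma=E(s_f,0x)$ and $\omega=E(s_0,w_e)$.

Now suppose that $\Sigma=\{a\}$. Apply Lemma 3.3 to

$$U=\{1^e0w\mid e\in\mathbb N,\ w\in\{0,1\}^*,\ a^{\nu(w)}\in W_e\}.$$

Put $d_e=\nu(01^e0)-2^{e+2}\ge0$. Each $n\ge1$ equals $\nu(w)$ for exactly one $w$, and (2) gives $\nu(01^e0w)=2^{e+2}n+d_e$. Hence

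$$\sigma=a^{\mu d_e+\delta}\,x^{\mu2^{e+2}}$$

defines $W_e$. □

### 4.2. Smaller systems

Fix an r.e. but nonrecursive set $\Phi\subseteq\{t!\mid t\ge1\}$ and a letter $a\in\Sigma$. Put $L_*=\{a^n\mid n\in\Phi\}$. This one language gives all our lower bounds.

**Lemma 4.1.** *Let $\lambda_1,\ldots,\lambda_k,c$ be rational numbers. Only finitely many $n\in\Phi$ can be written as $n=\sum_j\lambda_jn_j+c$ with all $n_j\in\Phi\setminus\{n\}$. In particular, if $c\ne0$, only finitely many $n\in\Phi$ have $n+c\in\Phi$.*

**Proof.** Otherwise there is a sequence of such representations with $n\to\infty$ and with a fixed pattern of equalities among the $n_j$. Collect equal terms and discard those with coefficient zero. We obtain a fixed linear combination of distinct factorials which has nonzero coefficients, includes $n$, and has constant value.

Let $t!$ be the largest factorial in it. Then $t\to\infty$, and the other factorials are at most $t!/t$. Dividing by $t!$ gives a contradiction. □

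**Lemma 4.2.** *No EFS whose only predicate symbol is $q$ has $L(S,q)=L_*$.*

**Proof.** Suppose that $S$ does. For each $n\in\Phi$, take the ground instance at the root of a proof tree of $q(a^n)$ of least height. Its body atoms are $q(a^{n_j})$ with $n_j\in\Phi\setminus\{n\}$. Thus the instance contains no letter other than $a$.

Infinitely many $n$ use the same axiom. For them we have $n=\ell_0(\xi)$ and $n_j=\ell_j(\xi)$, where the $\ell_j$ are fixed affine forms and $\xi$ lists the lengths of the substituted words. Pass to a subsequence with $n\to\infty$ on which each coordinate of $\xi$ is constant or tends to infinity. Let $J$ be the set of coordinates of the second kind, and let $\ell_j'$ be the linear part of $\ell_j$ restricted to $J$.

If $\ell_0'$ is a rational combination of the $\ell_j'$ with $j\ge1$, we contradict Lemma 4.1. Otherwise there is an integer vector $\eta$ supported on $J$ with

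$$\ell_j'(\eta)=0\quad(j\ge1),\qquad \ell_0'(\eta)=c\ne0.$$

Eventually $\xi+\eta$ is positive. It then gives an instance with the same body and with head $q(a^{n+c})$. This also contradicts Lemma 4.1. □

**Theorem 4.2.** *Over any alphabet, every EFS $S$ with $L(S,q)=L_*$ has at least three axioms, at least two predicate symbols, and at least two body atoms in total. This holds for arbitrary arities, whether or not $S$ is variable-bounded.*

**Proof.** Lemma 4.2 gives the bound on predicate symbols. Suppose that $S$ has at most two axioms, or at most one body atom in total. Since $L_*\ne\emptyset$, the system has a fact. In either case, therefore, at most one axiom has a nonempty body.

Suppose first that no axiom has $q$ in both its head and its body. Then a provable atom $q(w)$ is an instance of a fact, or follows in one step from instances of facts. This amounts to the solvability, in nonempty words, of one of finitely many systems of word equations with constants. Such solvability is decidable by Makanin's theorem [10]. Hence $L_*$ is recursive, a contradiction.

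So the unique axiom with a nonempty body has $q$ on both sides. If its body has only one atom, we may delete all facts about other predicates, contrary to Lemma 4.2. Otherwise $S$ has exactly two axioms. Its fact must be about $q$, or no atom $q(w)$ would be provable. The other axiom must be applicable, since $L_*$ is not recursive, so its body contains only $q$. Again Lemma 4.2 is contradicted. □

For two or more letters, Theorem 4.1 thus attains simultaneously the least number of axioms, of predicate symbols and of body atoms, and the least arity. Over one letter a longer body is necessary.

**Proposition 4.1.** *If $\Sigma=\{a\}$, no variable-bounded EFS of the form (1) with $k=1$ defines $L_*$.*

**Proof.** Suppose that one does, and let $P=\{n\mid p(a^n)\text{ is provable}\}$. Then $\Phi=\{n\ge1\mid cn+d\in P\}$ for some $c,d\in\mathbb N$. So $c\ge1$, and $P$ is not recursive.

Write the lengths of the head and the body of the recursive axiom as $h_0+\sum_jh_j\xi_j$ and $b_0+\sum_jb_j\xi_j$. Variable-boundedness gives $h_j>0$ for $j\ge1$.

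If the body is ground, then $P$ is clearly recursive. If all ratios $b_j/h_j$ ($j\ge1$) equal the same positive number, the length of the head is an increasing affine function of the length of the body. Then $P$ is finite or is a computable strictly increasing orbit, and again it is recursive. Hence the ratios are not all equal.

For each large $n\in\Phi$, take an instance with a provable body and with a head of length $cn+d$. Along a subsequence, some $\xi_j$ tends to infinity. Choose $i\ge1$ with $t=h_ib_j-h_jb_i\ne0$. Add $cb_j$ to $\xi_i$, and subtract $cb_i$ from $\xi_j$. The body is unchanged, while the length of the head changes by $ct$. So $n+t\in\Phi$ for infinitely many $n\in\Phi$, contrary to Lemma 4.1. □

## 5. Inductive inference with few axioms

### 5.1. A locally finite refinement operator

A refinement operator effectively assigns to a clause some of its logical consequences of greater size. It is *locally finite* if it assigns finitely many to each clause. The operator given in [2] for variable-bounded clauses is not locally finite. The operator $\rho_a$ for atoms is locally finite, and it reaches every atom $p(\tau)$ from $p(x)$ [2, Theorem 5.2]. The normal form shows that $\rho_a$ is essentially enough.

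**Corollary 5.1.** *Let $|\Sigma|\ge2$. There is a locally finite refinement operator such that all clauses reachable from the empty clause $\Box$ are variable-bounded, and every r.e. language is defined by three of them.*

**Proof.** Refine $\Box$ to $p(x)\leftarrow$ and to the two fixed clauses in the last assertion of Theorem 4.1. Refine facts by $\rho_a$, and refine no other clause. □

### 5.2. The threshold for identification

An inference machine *identifies $L$ from complete data* if, on every listing of all words labelled by their membership in $L$, its guesses are defined and converge to one description of $L$ [5]. We allow arbitrary r.e. indices as descriptions.

One axiom defines either the empty language or a pattern language, and these languages are identifiable [1]. Three variable-bounded axioms define all r.e. languages, which are not identifiable [5]. We settle the remaining case.

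**Theorem 5.1.** *Let $|\Sigma|\ge2$. There is a variable-bounded clause $p(\pi)\leftarrow p(\tau)$ such that the class of languages $L(S,p)$, where $S$ consists of this clause and one ground fact, is not identifiable from complete data.*

**Proof.** *Step 1: diagonalization.* We use Gold's method. Enumerate all machines $M_i$ that read initial segments of the characteristic sequence of a subset of $\mathbb N$ and output r.e. indices.

For each $i$, start with the string $\chi_0=1$. Given $\chi_j$, search for a bit $b$ and a number $t$ such that $M_i(\chi_j)$ and $M_i(\chi_jb0^t)$ are defined and different. If the search succeeds, put $\chi_{j+1}=\chi_jb0^t$. Let $A_i$ be the set of positions, counted from $0$, at which some $\chi_j$ has a $1$. The sets $A_i$ are uniformly r.e. and contain $0$. Put $B_{i,n}=A_i\cup\{n\}$.

If every search succeeds, then $M_i$ does not converge on $B_{i,0}$. Suppose instead that the search from $\chi_j$ fails, and let $n=|\chi_j|$. The distinct sets $B_{i,0}$ and $B_{i,n}$ have characteristic sequences $\chi_j000\cdots$ and $\chi_j100\cdots$. Either $M_i$ is undefined on a prefix of one of them, or it converges to $M_i(\chi_j)$ on both. In all cases $M_i$ fails on some $B_{i,n}$.

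*Step 2: a graph.* Code pairs and triples by primitive recursive bijections with $\mathbb N$. Define

$$g_1(i,n,t)=(i,n,t+1),\qquad g_2(i,n,t)=(i,n,0).$$

Put $g_3(i,n,t)=(i,n',0)$ if $t$ codes a pair $(n',t')$ and $n$ is enumerated into $A_i$ within $t'$ steps. Otherwise put $g_3(i,n,t)=(i,n,0)$. These three maps are primitive recursive. In the graph whose edges they define,

$$(i',n',t)\text{ reaches }(i,n,0)\iff i'=i\text{ and }n'\in B_{i,n}. \tag{6}$$

*Step 3: a counter machine.* Every primitive recursive function is computed by a counter program built from increments, composition, and loops

$$\textbf{while }c>0\textbf{ do }(c:=c-1;\ \mathit{body})$$

whose body does not change $c$ [11]. By induction on its structure, such a program halts from every instruction and with all counter values.

Build a machine which, in its main state, chooses $j\in\{1,2,3\}$, runs the program for $g_j$ on its first counter, clears the other counters, and returns to the main state. Call a configuration *normal* if it is in the main state and all counters except the first are zero. We identify normal configurations with triples.

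From any configuration, every computation reaches a normal configuration by its second return to the main state. So we can compute the finite set of normal configurations that are reached first. By (6), we can then decide whether a given configuration reaches $(i,n,0)$ by finitely many queries to $B_{i,n}$. This procedure is uniform in $i$ and does not use $n$.

*Step 4: the clause.* Represent a state number or a counter value $c$ by $10^c11$. An instruction is then an instance of

$$r(u_0x_0,\ldots,u_dx_d)\leftarrow r(v_0x_0,\ldots,v_dx_d),$$

with the earlier configuration in the head. A change of state from $s$ to $s'$ has $(u_0,v_0)=(10^s1,10^{s'}1)$. For a counter, we take $(u_j,v_j)$ as follows.

| Operation | no change | increment | decrement | zero test |
|---|---|---|---|---|
| $(u_j,v_j)$ | $(1,1)$ | $(1,10)$ | $(10,1)$ | $(11,11)$ |

If the body represents a configuration, the possible heads represent exactly its predecessors. Merge these instances by Lemma 3.2. Let $L_{i,n}$ be the language obtained by adding the ground fact that encodes the normal configuration $(i,n,0)$. It consists exactly of the encodings of the configurations that reach $(i,n,0)$. Encodings can be recognized and decoded effectively.

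Suppose that one machine identifies all the $L_{i,n}$. Given $i$, Step 3 converts the characteristic sequence of $B_{i,n}$ into complete data for $L_{i,n}$. By (6), an r.e. index of $L_{i,n}$ effectively gives an r.e. index of $B_{i,n}$. Hence there is a computable function $\varphi$ such that $M_{\varphi(i)}$ identifies $B_{i,n}$ for every $n$. By the recursion theorem, $M_{\varphi(i)}$ and $M_i$ compute the same function for some $i$. This contradicts Step 1. □

The systems in Theorem 5.1 have no auxiliary predicate, so the examples reveal the whole least model. In particular, no implementation of the model inference procedure of [2] identifies all variable-bounded systems with two axioms.

## 6. Conclusion

We have shown that three variable-bounded axioms with two unary predicates define every r.e. language over every alphabet, and that neither number can be lowered. For two or more letters, the number of body atoms is also optimal, and identification from complete data fails as soon as a second axiom is allowed.

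Two questions remain open over one letter. In the normal form (1), three atoms in the recursive body suffice and one does not; we do not know whether two suffice. We also do not know whether the one-letter languages defined by two variable-bounded axioms are identifiable from complete data.

## References

[1] D. Angluin, Finding patterns common to a set of strings, *J. Comput. System Sci.* 21 (1980) 46–62.

[2] S. Arikawa, T. Shinohara and A. Yamamoto, Learning elementary formal systems, *Theoret. Comput. Sci.* 95 (1992) 97–113.

[3] A.M. Ben-Amram, S. Genaim and A.N. Masud, On the termination of integer loops, *ACM Trans. Program. Lang. Syst.* 34(4) (2012), Article 16.

[4] P. Devienne, P. Lebègue, J.-C. Routier and J. Würtz, One binary Horn clause is enough, in: *Proc. STACS 94*, Lecture Notes in Computer Science 775 (Springer, 1994) 19–32.

[5] E.M. Gold, Language identification in the limit, *Inform. and Control* 10 (1967) 447–474.

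[6] P. Hanschke and J. Würtz, Satisfiability of the smallest binary program, *Inform. Process. Lett.* 45 (1993) 237–241.

[7] A. Jeż and A. Okhotin, One-nonterminal conjunctive grammars over a unary alphabet, *Theory Comput. Syst.* 49 (2011) 319–342.

[8] A. Jeż and A. Okhotin, Computational completeness of equations over sets of natural numbers, *Inform. and Comput.* 237 (2014) 56–94.

[9] J. Karhumäki, F. Mignosi and W. Plandowski, The expressibility of languages and relations by word equations, *J. ACM* 47 (2000) 483–505.

[10] G.S. Makanin, The problem of solvability of equations in a free semigroup, *Mat. Sbornik* 103 (1977) 147–236.

[11] A.R. Meyer and D.M. Ritchie, The complexity of loop programs, in: *Proc. 22nd ACM National Conference* (1967) 465–469.

[12] S. Miyano, A. Shinohara and T. Shinohara, Polynomial-time learning of elementary formal systems, *New Generation Comput.* 18 (2000) 217–242.

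[13] E.L. Post, Formal reductions of the general combinatorial decision problem, *Amer. J. Math.* 65 (1943) 197–215.

[14] T. Shinohara, Rich classes inferable from positive data: length-bounded elementary formal systems, *Inform. and Comput.* 108 (1994) 175–186.

[15] R.M. Smullyan, *Theory of Formal Systems* (Princeton University Press, 1961).

[16] *On the termination of linear constraint loops*, preprint, arXiv:2612.20477.

[17] *Termination is undecidable for linear constraint loops over the integers*, preprint, arXiv:2612.41275.
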